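# On Trading Edges for Bits in Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edges are usually added to a Bayesian network classifier (BNC) to model dependencies between features. We ask whether they can also replace parameter precision. To isolate this effect, we let the data follow a naive Bayes distribution and classify it with $B$-bit fixed-point tables and up to $d$ additional parents per feature. Without additional parents, the required bit-width grows with the number of features. One parent removes this growth. For two classes, non-extreme probabilities and sufficiently many features, we show that the minimax loss in classification rate is of exact order $\min\{d,B+\log_2 d\}/(d^24^B)$ for all $d,B\ge1$. Hence one-bit parameters suffice for any prescribed loss, with an in-degree independent of the number of features. For $K$ overlapping, equiprobable classes and many weak features, a tree augmented network attains loss $\Delta$ with $(1-2^{1-K})\log_2(1/\Delta)+O(1)$ bits, and this is optimal. The lower bounds cover all structures and all parameter values.**

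***Index Terms*—Bayesian network classifiers, quantization, structure learning, minimax bounds**

## I. Introduction

A Bayesian network classifier (BNC) scores each class by adding one table entry per node. With short fixed-point entries, this needs very little hardware. Tschiatschek and Pernkopf [1] bounded the classification rate (CR) obtained by rounding log probabilities under a common scale factor. In their experiments, robustness to rounding depends on which tree augmented network (TAN) structure [2] is used. Integer parameters have also been learned directly [3], and quantization-aware training has been studied alongside size-aware structure learning [4].

These observations raise a question that, to our knowledge, has not been asked: *how many bits is an edge worth?* An edge can help statistically, by capturing a dependency, or numerically, by changing what the tables can store. We consider features that are conditionally independent given the class. The naive Bayes (NB) structure is then optimal in full precision, so every benefit of an edge is numerical.

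The closest theory concerns linear threshold functions, which correspond to the NB structure. Under the uniform distribution on $L$ binary features, integer weights of size $\sqrt L\,(1/\delta)^{O(\log^2(1/\delta))}$ suffice for disagreement probability $\delta$, and the factor $\sqrt L$ is necessary [5], [6]. For linear models, the resulting $\frac12\log_2L$ bits can be saved by a dense linear transformation [7], which a BNC cannot perform. For neural networks, Zhao et al. [8] reduce the range of the weights by duplicating channels. Our construction adapts their splitting idea to an acyclic graph without adding nodes. It also uses clipping, whose logarithmic cost is familiar from scalar quantization [9], and treats large weights separately as in [5]. None of these works gives a trade-off between in-degree and bit-width, or a lower bound over all BNC structures.

We obtain the following results:

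- An explicit bound on the CR loss of $B$-bit TANs in which the number of features does not appear (Theorem 1).
- The exact order of the two-class minimax loss for every $d\ge1$ and $B\ge1$ (Theorem 2).
- The exact order for $K$ classes and weak features, for TANs at every bit-width and for larger $d$ once $B\ge2^{K-2}\log_2d$ (Theorem 3). The exponent depends on $K$.
- Examples showing that the loss stays bounded away from zero if there are no additional edges, or if extreme probabilities are allowed (Proposition 1).

Section II fixes the notation. Section III states the performance bounds and constructs the classifiers. Section IV proves the matching lower bounds, and Section V concludes.

## II. Background

### A. Data Distribution

The class $C\in\{1,\dots,K\}$ and the finite-valued features $X_1,\dots,X_L$ follow a strictly positive NB distribution $P(c,\mathbf x)=P(c)\prod_iP(x_i|c)$. Logarithms are natural unless indicated. The norm $\|\cdot\|$ is the maximum absolute value over all arguments and coordinates. We write

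$$\ell_c(\mathbf x)=\log P(c,\mathbf x),\qquad \lambda_i^{ab}(x_i)=\log\frac{P(x_i|a)}{P(x_i|b)} .$$

The *strength* of feature $i$ is $r_i=\max_{a,b}\|\lambda^{ab}_i\|$. With $r_0=\max_{a,b}\log(P(a)/P(b))$, the total strength is $R=(\sum_{i=0}^Lr_i^2)^{1/2}$.

### B. Reduced Precision Classifiers

A *$(d,B)$-BNC* has a directed acyclic graph in which $C$ has no parents, and each feature has the parent $C$ and at most $d$ further parents. The case $d=0$ is NB. The case $d=1$ is TAN, since a forest can be completed to a tree by edges that the tables ignore.

All table entries lie in $\{0,-1,\dots,-W\}$, where $W=2^B-1$. Up to the common scale factor, this is the format of [1]. As there, tables need not be normalized and sums are exact. The score $F_c(\mathbf x)$ is the sum of the $L+1$ entries selected by $(c,\mathbf x)$. The classifier $h$ returns the class of highest score, with ties broken in a fixed order. Its loss is

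$$\max_{h'}\mathrm{CR}(h')-\mathrm{CR}(h)=\sum_{\mathbf x}\Big[\max_cP(c,\mathbf x)-P(h(\mathbf x),\mathbf x)\Big],\tag{1}$$

where $h'$ ranges over all classifiers. The least loss of a $(d,B)$-BNC is denoted by $\Delta(P;d,B)$.

## III. Performance Bounds

### A. Setting

Sensitivity analysis indicates that extreme probabilities are harmful [10]. We fix $0<p\le1/(2K)$ and let $\mathcal P_L$ be the set of NB distributions with $L$ features whose parameters are all at least $p$.

We also fix $R_0\ge3$ and a sequence $\kappa_L\to0$ with $\kappa_L\sqrt L\to\infty$. The *weak-feature* family $\mathcal W_L\subset\mathcal P_L$ consists of the distributions with uniform class prior, $R\le R_0$ and all $r_i\le\kappa_L$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may depend on $K,p,R_0$, but never on $d,B,L$. In proofs, $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$.

For $d,B\ge1$ define

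$$\eta=\frac{\sqrt{\min\{d,\;B+\log_2d\}}}{d\,2^B},\qquad \varepsilon=\eta^{1/(1-2^{1-K})},\qquad\theta_k=\varepsilon^{1-2^{-k}}.\tag{2}$$

Then $1/(d2^B)\le\eta\le1/(\sqrt d\,2^B)$, and

$$1=\theta_0>\theta_1>\dots>\theta_{K-1}=\eta,\qquad\theta_k^2=\varepsilon\,\theta_{k-1}.\tag{3}$$

For $P\in\mathcal P_L$, let $Q_{ab}$ be the distribution proportional to $\sqrt{P(\mathbf x|a)P(\mathbf x|b)}$. It is a product distribution with marginal probabilities at least $p$. Its $i$th marginal is within a factor $e^{2r_i}$ of every $P(x_i|c)$. For $\lambda=\lambda_i^{ab}$ and any classes $a',b'$,

$$1-\sum_{x_i}\sqrt{P(x_i|a)P(x_i|b)}\ge\frac p8\|\lambda\|^2,\qquad \frac p4\|\lambda\|^2\le\mathbb E_{Q_{aa}}\lambda\le2\|\lambda\|^2,\tag{4}$$

$$\mathrm{Var}_{Q_{ab}}\lambda\ge\frac p2\|\lambda\|^2,\qquad|\mathbb E_{Q_{a'b'}}\lambda|\lesssim r_i\|\lambda\|.\tag{5}$$

The first quantity in (4) is the squared Hellinger distance, and its bound follows from the mean value theorem. The second is a Kullback–Leibler divergence. It is at least twice the first and at most $\sum_{x_i}(P(x_i|a)-P(x_i|b))\lambda(x_i)$. The variance bound holds because $\min\lambda\le0\le\max\lambda$. The last bound follows from (4) by comparing the marginals of $Q_{a'b'}$ and $Q_{aa}$.

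### B. Reducing the Scale Factor

In [1], the largest parameter determines the scale factor. With additional edges, an average takes the place of this maximum.

**Lemma 1 (Sharing).** *Let $d\ge1$, $m=\max\{1,\lfloor d/2\rfloor\}$, $n\ge1$ and $(n+1)m-1\le L$. Let $I_1,\dots,I_n$ be disjoint blocks of $m$ features. Let $u=u_0+\sum_{j=1}^nu_j$ take values in $\mathbb R^K$, where $u_0$ is constant, $u_j$ depends only on block $I_j$, and $\sum_{j=0}^n\|u_j\|\le M$ with $M>0$. Put $q=10M/(nmW)$.*

*Then there is a random $(d,B)$-BNC such that, for every $c$ and $\mathbf x$, the error $qF_c(\mathbf x)+5M-u(\mathbf x)_c$ is a sum of $n$ independent centered random variables, each confined to an interval of length $q$.*

*Proof:* Let $\tau=2M/n$. Call block $j$ heavy if $\|u_j\|>\tau$, and light otherwise. At least $n/2$ blocks are light.

Split each heavy $u_j$ into $\lceil\|u_j\|/\tau\rceil$ equal shares, and keep one share at block $j$. At most $M/\tau=n/2$ shares remain in total, and we give them to distinct light blocks. Let $y_j$ be the function now held by block $j$, plus $u_0/n$. Then $\sum_jy_j=u$ and

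$$\|y_j\|\le2\tau+M/n=qmW/2 .$$

Every value of $y_j/q-mW/2$ therefore lies in $[-mW,0]$. Round these values independently and without bias to adjacent integers. Write each result as a sum of $m$ integers in $[-W,0]$.

It remains to place these $m$ tables. Number the blocks with the heavy ones first, and number the features so that $I_j=\{(j-1)m+1,\dots,jm\}$. Store the tables of block $j$ at the nodes $jm,\dots,jm+m-1$. The feature parents of such a node are the members of $I_j$ other than itself, together with the heavy block, if any, from which $j$ received a share.

All parents precede their child, so the graph is acyclic. A node has at most one feature parent if $m=1$, and at most $2m\le d$ otherwise. All unused tables are set to zero. ∎

### C. Bound for TAN Structures

**Theorem 1 (TAN Bound).** *For every $L$, $K$, $B$ and every strictly positive NB distribution $P$,*

$$\Delta(P;1,B)\le\frac{5R\sqrt{\log K}}{2^B-1}.\tag{6}$$

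By Proposition 1 below, the NB structure can require $\frac12\log_2L-O(1)$ bits for a small fixed loss, even when $K=2$ and $R=\sqrt2$. For binary features, a TAN has at most twice as many table entries. Its tables then occupy $O(L)$ bits in total, against $\Omega(L\log L)$ for NB.

*Proof of Theorem 1:* Assume $R>0$. For each $i$ and $x_i$, subtract from the vector $(\log P(x_i|c))_c$ the midpoint of its range. Treat the prior likewise. This preserves all decisions and yields functions with $\|u_i\|\le r_i/2$. Lemma 1 applies with $m=1$, $n=L$ and $M=R\sqrt{L/2}$.

Fix $\mathbf x$, with Bayes class $c^*$. By Hoeffding's lemma, the errors $E_c$ are centered and sub-Gaussian with variance parameter $Lq^2/4=25R^2/(2W^2)$. Moreover,

$$P(c^*|\mathbf x)-P(h(\mathbf x)|\mathbf x)\le\ell_{c^*}-\ell_{h(\mathbf x)}\le\max_cE_c-E_{c^*}.$$

The right side has expectation at most $5R\sqrt{\log K}/W$. Averaging over $\mathbf x$ shows that some outcome of the rounding satisfies (6). ∎

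### D. Quantization Error of Blocks

With more parents, a whole block is added before rounding. Its sum is typically far below its maximum, which permits a finer grid.

**Lemma 2 (Clipping).** *Fix $d,B,A$, and let $L$ be sufficiently large. Let $Q$ be a product distribution, and let $J_1,J_2$ partition the features into sets of size at least $L/3$. Let $G=g_0+\sum_ig_i(x_i)$ take values in $\mathbb R^K$, with $\|\mathbb E_QG\|\le A$. Suppose that a set $H$ of at most $A$ features satisfies*

$$\|g_i\|\le A\ \ (i\in H),\qquad\|g_i\|\le\frac\eta{4d}\ \ (i\notin H),\qquad\sum_{i\notin H}\|g_i\|^2\le1 .$$

*Then there are $q>0$ and a random $(d,B)$-BNC with*

$$qF_c=G_c+E^1_c+E_c^2+\mathrm{const},\qquad\mathbb E\exp(|E^t_c|/\eta)\lesssim1\quad(t=1,2).$$

*The constant is common to all classes, $E_c^t$ depends only on the rounding and the features in $J_t$, and the expectation is over $Q$ and the rounding.*

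*Proof:* Put $\tilde g_i=g_i-\mathbb E_Qg_i$. In $J_t$, form $n_t=\lfloor(|J_t|+1)/m\rfloor-1$ blocks. Fewer than $2m$ features are left over, and we choose them outside $H$. Dropping their terms $\tilde g_i$ causes an error of at most $\eta$.

For block $j$ and a fixed class, let $S_j$ be the corresponding coordinate of $\sum_{i\in I_j\setminus H}\tilde g_i$. Put $\beta_j^2=\sum_{i\in I_j\setminus H}\|g_i\|^2$. Clip $S_j$ to $[-T\beta_j,T\beta_j]$, where

$$T=2\sqrt{\min\{m,\log(2/\eta)\}},$$

and let $e_j$ be the amount removed. If $T=2\sqrt m$, then $e_j=0$. Otherwise, Hoeffding's inequality gives

$$\mathbb Ee_j^2\le\beta_j^2\int_0^\infty4y\,e^{-(T+y)^2/2}\,\mathrm dy\le4\beta_j^2e^{-T^2/2}=\beta_j^2\eta^2 .$$

The $e_j$ are independent, and $|e_j-\mathbb Ee_j|\le\eta$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\exp\Big(\pm\sum_j(e_j-\mathbb Ee_j)/\eta\Big)\le e.\tag{7}$$

Let $u_j$ be the vector of centered clipped sums plus $\sum_{i\in I_j\cap H}\tilde g_i$. Take $u_0=\mathbb E_QG$ in $J_1$ and $u_0=0$ in $J_2$. In each part, for large $L$,

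$$\sum_j\|u_j\|\le2T\sqrt{n_t}+2A^2+A\le3T\sqrt{n_t}.$$

Apply Lemma 1 to both parts, enlarging one value of $M$ so that the two steps $q$ agree. Since $n_1\asymp n_2$, $m\ge d/3$ and $\log(2/\eta)\lesssim B+\log_2d$, we have

$$q\sqrt{n_t}\lesssim T/(mW)\lesssim\eta .$$

Hoeffding's lemma now bounds the exponential moment of the rounding error at scale $\eta$, uniformly in $\mathbf x$. Together with (7), this proves the claim. ∎

Next, we convert errors in the scores into loss. The loss (1) is at most $\sum_{a\ne b}\Delta_{ab}$, where

$$\Delta_{ab}=\sum_{\mathbf x:\,h(\mathbf x)=b}\big(P(a,\mathbf x)-P(b,\mathbf x)\big)_+ .$$

Given $H$, put $\sigma_{ab}^2=\sum_{i\notin H}\|\lambda_i^{ab}\|^2$. Call $J_1,J_2$ *balanced* for $(a,b)$ if each part contributes at least a quarter of this sum.

Suppose that $\|\lambda_i^{ab}\|\le\sigma_{ab}/(10K)$ for all $i\notin H$. By Chebyshev's inequality, a uniformly random partition is then unbalanced with probability at most $1/(25K^2)$. For large $L$, some partition into parts of size at least $L/3$ is thus balanced for all such pairs. We always use such a partition.

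**Lemma 3 (Pairwise Loss).** *Let $P\in\mathcal P_L$, $\Lambda=\ell_a-\ell_b$ and $0<\delta\le1/2$. Suppose that $h(\mathbf x)=b$ implies $\Lambda\le E^1+E^2$, where $E^t$ depends only on the rounding and on $J_t$, and $\mathbb E\exp(|E^t|/\delta)\lesssim1$ under $Q_{ab}$. Then $\mathbb E\Delta_{ab}\lesssim\delta$. If, in addition, the partition is balanced and $\|\lambda_i^{ab}\|\le\delta$ for $i\notin H$, then*

$$\mathbb E\Delta_{ab}\lesssim e^{-p\sigma_{ab}^2/8}\,\delta^2/\sigma_{ab}.\tag{8}$$

*Proof:* Let $\rho=\sum_{\mathbf x}\sqrt{P(a,\mathbf x)P(b,\mathbf x)}$. By (4), $\rho\le e^{-p\sigma_{ab}^2/8}$. Since $P(a,\mathbf x)-P(b,\mathbf x)=2\rho\,Q_{ab}(\mathbf x)\sinh(\Lambda/2)$,

$$\mathbb E\Delta_{ab}\le2\rho\sum_{t=1}^2\mathbb E\Big[\sinh|E^t|\cdot\mathbf 1\big(0<\Lambda\le2|E^t|\big)\Big].$$

Dropping the indicator and using $\sinh y\le ye^y$ gives the first claim.

For the second, condition on the rounding and on the features in $J_t\cup H$. By (5), the remaining part of $\Lambda$ has variance $\gtrsim\sigma_{ab}^2$. Its terms are independent and bounded by $\delta$. The Berry–Esseen theorem bounds the conditional mean of the indicator by a constant times $(|E^t|+\delta)/\sigma_{ab}$. Finally, $\mathbb E[|E^t|(|E^t|+\delta)e^{|E^t|}]\lesssim\delta^2$. ∎

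### E. Two-Class Bound

**Theorem 2 (Exchange Rate).** *Let $K=2$. For all $d,B\ge1$ and all $L\ge L_0(d,B,p)$,*

$$\sup_{P\in\mathcal P_L}\Delta(P;d,B)\asymp\frac{\min\{d,\;B+\log_2d\}}{d^2\,4^B},\tag{9}$$

*with constants depending only on $p$.*

We first comment on the two regimes. While $d\le B+\log_2d$, the loss is of order $1/(d4^B)$, so doubling the number of parents is worth half a bit. Beyond that point, the right side depends only on $d2^B$, and a doubling is worth a full bit. In particular, one-bit tables have loss of order $(\log d)/d^2$ for $d\ge2$. No bound on $R$ and no margin condition is assumed.

*Proof of Theorem 2:* The lower bound is Theorem 4. For the upper bound, we may assume that $\eta$ is below a small constant, because $\Delta\le1$. Let $\Lambda=\ell_1-\ell_2$.

*a) $R\ge1/(4\eta)$:* Use the random TAN from Theorem 1, whose score errors have second moment $\lesssim R^2$. Under either class, $\Lambda$ has variance at most $R^2$. By (4) and $r_0\le\log(1/p)$, its mean has the correct sign and magnitude $\gtrsim R^2$. By Chebyshev's inequality, the whole error probability is $\lesssim R^{-2}\lesssim\eta^2$.

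*b) $R<1/(4\eta)$:* Let $H=\{i\ge1:r_i>\eta^2/(4d)\}$, $\sigma=\sigma_{12}$ and $s=\max\{\sigma,\eta\}$. Apply Lemma 2 to $G=(\Lambda/s,0)$ and $Q=Q_{12}$. By the bound on $R$ and by (5), its assumptions hold with $A$ depending only on $d,B,p$.

Lemma 3 then applies to both ordered pairs, with $E^t=\pm s(E_2^t-E_1^t)$ and $\delta=2\eta s\le1/2$. If $\sigma\le\eta$, the expected loss is $\lesssim\delta=2\eta^2$. Otherwise the partition is balanced, and (8) gives an expected loss $\lesssim\eta^2\sigma e^{-p\sigma^2/8}\lesssim\eta^2$. ∎

### F. Multi-Class Bound

**Theorem 3 (Multi-Class Exponent).** *Let $K\ge2$ and $d,B\ge1$, with $B\ge2^{K-2}\log_2d$. For all sufficiently large $L$,*

$$\sup_{P\in\mathcal W_L}\Delta(P;d,B)\asymp\eta^{\,2^{K-1}/(2^{K-1}-1)}.\tag{10}$$

*The upper bound also holds without the condition on $B$.*

For TANs, the condition is void and $\eta=2^{-B}$. The exponents for $K=2,3,4,\dots$ are $2,\frac43,\frac87,\dots$. Equivalently, loss $\Delta$ requires $(1-2^{1-K})\log_2(1/\Delta)$ bits, up to an additive constant.

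The dependence on $K$ arises from the common scale factor. The score difference of two similar classes must be amplified to survive rounding, but amplification displaces their boundaries with the other classes. The recursion (3) balances these two effects.

*Proof of Theorem 3:* The right side of (10) is $\varepsilon$, and the lower bound is Theorem 4. For the upper bound, we may assume that $\varepsilon$ is small.

Take $H=\emptyset$. Then $\sigma_{ab}$ is a pseudometric on the classes. Choose a minimum spanning tree, with edge lengths $\omega_1\ge\dots\ge\omega_{K-1}$, and put

$$s_k=\max\{\omega_k,\varepsilon\},\qquad\gamma_k=\sum_{j=1}^k\frac{\theta_{j-1}}{s_j},\qquad\gamma_0=0 .$$

Since $s_j$ and $\theta_j$ are non-increasing,

$$(\gamma_k-\gamma_j)s_k\le K\theta_j\qquad(0\le j<k).\tag{11}$$

Define $G$ by $G_1=0$ and $G_u-G_v=\gamma_k(\ell_u-\ell_v)$ along the $k$th edge $uv$. By (11) with $j=0$, the terms of $G/K^2$ have squared norms summing to at most one, and each has norm at most $\kappa_L/\varepsilon=o(1)$. By (5), $\|\mathbb E_{Q_{11}}G\|\lesssim1$. We apply Lemma 2 to $G/K^2$ and $Q=Q_{11}$.

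The $i$th marginals of $Q_{ab}$ and $Q_{11}$ have $\chi^2$-divergence $\lesssim r_i^2$. The density of $Q_{ab}$ with respect to $Q_{11}$ thus has second moment $\lesssim1$. By Cauchy–Schwarz, $\mathbb E\exp(|E^t_c|/(2\eta))\lesssim1$ under every $Q_{ab}$.

Fix $a\ne b$, and let $j$ be the smallest index of an edge on the tree path from $a$ to $b$. Minimality of the tree and the triangle inequality give $\omega_j\le\sigma_{ab}\le K\omega_j$. If $\omega_j<\varepsilon$, then Pinsker's inequality and (4) give $\Delta_{ab}\le\sigma_{ab}\lesssim\varepsilon$.

Otherwise, $\varepsilon\le s_j\le\sigma_{ab}$, and the partition is balanced for large $L$. Write

$$G_a-G_b=\gamma_j(\ell_a-\ell_b)+V^1+V^2,$$

where $V^t$ collects the terms belonging to $J_t$. By (11), the squared norms of these terms sum to $\lesssim\theta_j^2$. By (5), the mean of $V^t$ under $Q_{ab}$ has magnitude $\lesssim\theta_j$. If $h=b$, then

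$$\ell_a-\ell_b\le\sum_{t=1}^2\frac{K^2(E_b^t-E_a^t)-V^t}{\gamma_j}.$$

Since $\eta\le\theta_j$, Hoeffding's lemma and Hölder's inequality show that each summand has a bounded exponential moment at a scale $\delta\asymp\theta_j/\gamma_j$.

We have both $\gamma_j\ge1/s_1\ge1/R_0$ and $\gamma_j\ge\theta_{j-1}/s_j$. Hence, by (3),

$$\delta^2\lesssim\theta_j^2s_j/\theta_{j-1}=\varepsilon s_j\le\varepsilon\sigma_{ab}.$$

In particular, $\kappa_L\le\delta\le1/2$ for small $\varepsilon$ and large $L$. Now (8) gives $\mathbb E\Delta_{ab}\lesssim\varepsilon$. ∎

## IV. Lower Bounds

### A. Bound for Arbitrary Structures and Parameters

**Theorem 4 (Lower Bound).** *Suppose that $\varepsilon\le d^{-2^{K-2}}$. There are NB distributions $P_L$ with binary features, uniform prior, $R\le3$ and conditional probabilities $\frac12+O(L^{-1/2})$ such that*

$$\liminf_{L\to\infty}\Delta(P_L;d,B)\gtrsim\varepsilon,$$

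*with a constant depending only on $K$.*

The assumption always holds for $K=2$, where $\varepsilon=\eta^2\le1/d$. It also holds if $B\ge2^{K-2}\log_2d$, because $\varepsilon\le2^{-B}$. Since $P_L\in\mathcal W_L$ for large $L$, the theorem completes the proofs of Theorems 2 and 3.

The scores of a BNC may be nonlinear. We show that a small loss forces them to be almost linear. The range of the entries then limits their slopes from above, and integrality limits them from below.

We use three known facts.

- A function $D=\sum_S\hat D(S)\prod_{i\in S}x_i$ of uniform signs has $\|D\|_2^2=\sum_S\hat D(S)^2$. Let $\partial_iD$ be the difference of its values at $x_i=1$ and $x_i=-1$. If $D$ has degree at most $d+1$, then [11]
$$\sum_i\mathbb E(\partial_iD)^2\le4(d+1)\,\mathrm{Var}\,D.\tag{12}$$
- A nonzero function of degree at most $d$ is nonzero with probability at least $2^{-d}$ [11].
- Suppose that centered variables $\xi_i$ have dependency neighborhoods of size at most $N$ and a sum of variance one. The Wasserstein distance of this sum from the standard normal law is at most an absolute constant times [12, Sec. 3.2]
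$$N^2\sum_i\mathbb E|\xi_i|^3+N^{3/2}\Big(\sum_i\mathbb E\xi_i^4\Big)^{1/2}.\tag{13}$$

We also need a geometric estimate.

**Lemma 4 (Angles).** *Let $f,g$ be affine functions on $\mathbb R^{K^2}$ with unit $L^2$-norm under the standard Gaussian measure. Let $\mathcal B$ be a ball of radius $1/4$ whose center has norm $\lesssim1$ and is a zero of $f$. Then*

$$\int_{\mathcal B\cap\{fg<0\}}|f|\,\mathrm dz\gtrsim\|f-g\|_2^2 .$$

*Proof:* Choose orthonormal coordinates $(u,z')$ at the center such that $f=\phi u$ with $\phi\asymp1$. Write $g=au+b(z')$. Then $|a|\le1$ and $\beta=\|b\|_2\lesssim1$.

If $a<0$, then for every $z'$ we have $fg<0$ on one of the half-lines $u>0$ and $u<0$. The integral is then $\gtrsim1$.

Let $a\ge0$. By equivalence of norms on affine functions, $|b|\gtrsim\beta$ on a subset of $\{|z'|\le1/8\}$ of volume $\gtrsim1$. On this subset, $fg<0$ whenever $u$ has the sign opposite to $b$ and $|u|$ is below a small multiple of $\beta$. The integral is thus $\gtrsim\beta^2$. As $f,g$ have unit norm, $\|f-g\|_2\le2\|g-(a/\phi)f\|_2=2\beta$. ∎

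*Proof of Theorem 4:* Increasing $B$ by one cannot increase $\Delta$, and it multiplies $\eta^2$ by a number in $[\frac14,\frac12]$. After increasing $B$ by a constant, we may therefore assume that $s_k=\theta_{k-1}$, $1\le k<K$, satisfies

$$\rho_k:=s_{k+1}/s_k=\sqrt{\varepsilon/s_k}\le1/8\qquad(k\le K-2).$$

*a) The distributions:* All features take values $\pm1$. Form $K-1$ groups of $n=\lfloor L/(K-1)\rfloor$ features $x_{k,i}$. Let $w_i>0$ be proportional to $i$, with $\sum_{i=1}^nw_i^2=1$. Under class $k<K$, let

$$P(x_{k,i}|k)\propto\exp(s_kw_ix_{k,i}).$$

All other conditional distributions, and the prior, are uniform. Then $w_i^2\le3/n$ and $R^2\le4\sum_ks_k^2\le9$. Put

$$Z_k=\sum_iw_ix_{k,i},\qquad Y_k=Z_k-s_k/2,\qquad y_k=s_kY_k,\qquad y_K=0 .$$

With $U$ the uniform distribution, $P(\mathbf x|c)=U(\mathbf x)e^{y_c+o(1)}$. All expectations below are under $U$.

Suppose that, for infinitely many $L$, some $(d,B)$-BNC has loss at most $\zeta\varepsilon$. We derive a contradiction for a sufficiently small $\zeta=\zeta(K)$, passing to subsequences whenever needed. The loss is the mean of the regret

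$$\psi(\mathbf x)=\big[\max_cP(c,\mathbf x)-P(h(\mathbf x),\mathbf x)\big]/U(\mathbf x).$$

*b) Removing hubs:* Call a feature a hub if it occurs in more than $L^{1/10}$ tables. There are $o(L)$ hubs. By the Markov and Chebyshev inequalities, we can fix their values so that the conditional mean of $\psi$ is at most $2\zeta\varepsilon$ and their contribution to every $Z_k$ is $o(1)$. We do so and omit them from the $Z_k$.

*c) Score differences have large variance:* The function $D_{ab}=F_a-F_b$ is integer-valued and has degree at most $d+1$. By the first two facts, it depends on at most $2^{d+2}(d+1)\mathrm{Var}\,D_{ab}$ features.

Suppose that $\mathrm{Var}\,D_{ab}=o(L)$ for some $a\ne b$. The outcome of the comparison between $a$ and $b$ is then asymptotically independent of $(Z_k)_k$. Assume without loss of generality that $b$ wins with probability at least $1/2$.

Consider the event that $Y_a\in[1,2]$ if $a<K$, and $Y_l\in[-2,-1]$ for all other $l<K$. It has probability $\gtrsim1$. On it, $y_a$ exceeds every other $y_c$ by at least $s_{K-1}\ge\varepsilon$. Hence $\mathbb E\psi\gtrsim\varepsilon$, a contradiction. Therefore $\liminf\mathrm{Var}\,D_{ab}/L>0$ for all $a\ne b$.

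*d) Gaussian limit:* Put $\bar D_{ab}=D_{ab}/\|D_{ab}\|_2$. Along a subsequence, all first and second moments of the $Z_k$ and $\bar D_{ab}$ converge. After centering, any fixed linear combination of them is a sum of $L$ terms of size $O(L^{-1/2})$, with dependency neighborhoods of size $O(L^{1/10})$. Either its variance tends to zero, or (13) shows that it is asymptotically normal. The joint limit is thus Gaussian.

Represent the limit on $\mathbb R^{K^2}$ with the standard Gaussian measure, taking $Z_1,\dots,Z_{K-1}$ as the first coordinates. The limit $g_{ab}$ of $\bar D_{ab}$ is affine and has unit norm. Put $f_{ab}=(y_a-y_b)/\|y_a-y_b\|_2$, with the norm taken in this space.

Call class $a$ *admissible* at a point if $g_{ab}\ge0$ for all $b\ne a$, and let

$$\Psi=\frac1K\min_{a\text{ admissible}}\big(\max_ce^{y_c}-e^{y_a}\big),\qquad\min\emptyset=\infty .$$

This is a non-negative, lower semicontinuous function of the values $(y_c)$ and $(g_{ab})$. The class chosen by $h$ is always admissible for $(\bar D_{ab})$. The portmanteau theorem therefore gives $\mathbb E\Psi\le2\zeta\varepsilon$.

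*e) Score differences are almost linear:* We use two kinds of balls of radius $1/4$. The center of $\mathcal B_k$, $k<K$, has $Y_k=0$. The center of $\mathcal B_k'$, $k\le K-2$, has $Y_k=\rho_k$ and $Y_{k+1}=1$. In both cases, the other $Y_l$ equal $-1$ and all remaining coordinates vanish. On these balls, the Gaussian density and all $e^{y_c}$ are $\asymp1$.

On $\mathcal B_k$, the largest $y_c$ is $y_k$ or $y_K$, and it leads all others by at least $s_{K-1}|Y_k|$. Where $f_{kK}g_{kK}<0$, the leading class is not admissible. Lemma 4 gives

$$\|f_{kK}-g_{kK}\|_2^2\lesssim\zeta\varepsilon/s_{K-1}\le\zeta .$$

For small $\zeta$, it follows that on all our balls $g_{lK}$ has the sign of $Y_l$ wherever $|Y_l|\ge1/2$.

Consequently, only $k$ and $K$ can be admissible on $\mathcal B_k$. Only $k$ and $k+1$ can be admissible on $\mathcal B_k'$, and one of these two is the leading class there. For the respective pair $(k,b)$, we thus have $\Psi\gtrsim s_k|f_{kb}|$ wherever $f_{kb}g_{kb}<0$. Apply Lemma 4 again and use the convergence of second moments. For large $L$,

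$$\|\bar D_{kb}-f_{kb}(Z)\|_2\le\alpha_k:=\nu\sqrt{\varepsilon/s_k}\qquad(b\in\{k+1,K\}),\tag{14}$$

where $\nu\asymp\sqrt\zeta$ is as small as we wish.

*f) Comparing slopes:* Put $v_k=\|D_{kK}\|_2$. For $k\le K-2$, take the inner product of the identity $D_{k+1,K}=D_{kK}-D_{k,k+1}$ with $Z_{k+1}$. By (14) and $\alpha_k\le\rho_k$,

$$v_{k+1}/2\le\rho_kv_k+2\rho_k(v_k+v_{k+1}).$$

Thus $v_{k+1}\le12\rho_kv_k$, and

$$v_{K-1}\lesssim s_{K-1}v_1.\tag{15}$$

*g) Bounded range:* By (14), $D_{1K}=\mu Y_1+N$, where $\mu\asymp v_1$ and $\|N\|_2\le\alpha_1v_1$. Every monomial of $N$ is contained in the variables of one table.

Change the mean of each unfixed feature in group 1 from $0$ to $t\in(0,1]$. The mean of $D_{1K}$ changes by at most $2LW$, and that of $Y_1$ increases by $\gtrsim t\sqrt L$. By Cauchy–Schwarz on the Fourier coefficients, the mean of $N$ changes by at most $\alpha_1v_1\sqrt{L(1+t^2)^{d+1}}$. Choosing

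$$t^2=\min\Big\{1,\frac{\log(1/\alpha_1)}{2(d+1)}\Big\}$$

gives $t\,v_1\lesssim W\sqrt L+\alpha_1^{3/4}v_1$.

We have $\sqrt\varepsilon\lesssim d^{-2/3}$, by (2) if $K=2$ and by assumption otherwise. Hence $\alpha_1^{3/4}\lesssim\nu^{3/4}/\sqrt d$, whereas $t\ge1/(2\sqrt d)$. For small $\nu$, the last term can be absorbed into the left side.

Furthermore, $\log(1/\alpha_1)\ge\frac12\log(1/\eta)\gtrsim B+\log_2d$, so $t^2\gtrsim\eta^2d\,4^B$. We obtain $v_1^2\lesssim L/(d\eta^2)$. Write $s=s_{K-1}$ and $v=v_{K-1}$. By (15) and $\eta^2=\varepsilon s$,

$$L/v^2\gtrsim d\varepsilon/s.\tag{16}$$

*h) Integrality:* Similarly, $D_{K-1,K}=\mu'Y_{K-1}+N'$, where $\mu'\asymp v$ and $\|N'\|_2\le\alpha_{K-1}v$. For each unfixed feature $i$ of group $K-1$, the number $\partial_iN'+2\mu'w_i$ is an integer.

Write $2\mu'w_i=\chi i/n$, so that $\chi\asymp v/\sqrt L$. By part c), $\chi$ stays away from zero. Also $\chi=o(n)$, because $v\le(L+1)W$. From (12) and a Riemann sum,

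$$4(d+1)\alpha_{K-1}^2v^2\ge n\int_0^1\mathrm{dist}(\chi u,\mathbb Z)^2\,\mathrm du-o(n)\gtrsim\min\{v^2,L\}.$$

Divide by $v^2$ and insert (14) and (16):

$$\nu^2\,\frac{d\varepsilon}s\gtrsim\min\Big\{1,\frac{d\varepsilon}s\Big\}.$$

By assumption, $d\varepsilon/s=d\,\varepsilon^{2^{2-K}}\le1$. Hence $\nu\gtrsim1$, which is false for small $\zeta$. ∎

### B. Necessity of the Assumptions

Theorem 2 assumes at least one additional parent and non-extreme probabilities. Both assumptions are needed. Part 1 below restates the $\sqrt L$ obstruction of [5] in terms of the CR.

**Proposition 1.** *Let $K=2$. There is an absolute constant $c_0>0$ with the following properties.*

1. *Some NB distributions $P_L$ with $R=\sqrt2$ and all parameters at least $1/4$ satisfy $\liminf\Delta(P_L;0,B_L)\ge c_0$ whenever $2^{B_L}=o(\sqrt L)$.*
2. *Some strictly positive NB distributions $P_L$ satisfy $\liminf\Delta(P_L;d,B)\ge c_0$ for every fixed $d$ and $B$.*

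*Proof:* 1) Take sign-valued features and a uniform prior. Let $P(\mathbf x|c)\propto e^{\pm(x_1+Z)/2}$, where $Z=(x_2+\dots+x_L)/\sqrt{L-1}$. The score difference of an NB classifier is affine, with coefficients in $\frac12\mathbb Z\cap[-W,W]$ for the features. Along a subsequence, either $o(L)$ of these are nonzero, or a fixed positive fraction is.

In the first case, the decision is asymptotically independent of $Z$. This costs a constant on $\{2\le|Z|\le3\}$.

In the second case, the part of the score difference not involving $x_1$ takes any given value with probability $O(L^{-1/2})$, by the Littlewood–Offord inequality [13]. Flipping $x_1$ then changes the decision with probability $O(W/\sqrt L)=o(1)$. This costs a constant on $\{|Z|\le1/2\}$.

2) Take the two-class distribution of Theorem 4 on $n=\lfloor L/2\rfloor$ features. Add $n$ rare binary features, each active with probability $2/n$ in class 1 and $1/n$ in class 2. Any remaining feature is uninformative. Up to $o(1)$, the log-odds are $Y_1-1$ if no rare feature is active, and $Y_1-1+\log2$ if exactly one is. Both events have probability $\gtrsim1$.

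Let $D^0$ be the score difference when no rare feature is active, and $D^j$ the one when only the $j$th is. Suppose that the loss is below a small constant. Fix the non-rare hubs as in part b). Part c), with the events $Y_1\in[2,3]$ and $Y_1\in[-2,-1]$, gives $\liminf\mathrm{Var}\,D^0/L>0$. By (13), the standardized $D^0$ is asymptotically normal.

For all but $o(n)$ indices $j$, we have $|D^j-D^0|\le2WL^{1/10}$. The two decisions therefore agree with probability $1-o(1)$. For $Y_1\in[0.5,0.8]$, however, the two log-odds have opposite signs and magnitude above $0.1$. The loss is thus $\gtrsim1$, a contradiction. ∎

## V. Conclusion and Future Work

Edges can replace bits even when they carry no statistical information. For two classes and non-extreme probabilities, the first additional parent makes the required bit-width independent of the number of features. Each doubling of the in-degree then saves half a bit, and a full bit once $d$ exceeds $B+\log_2d$. With more classes, the common scale factor lowers the exponent from $2$ to $2^{K-1}/(2^{K-1}-1)$. On the families considered, no choice of structure or parameters improves these orders in the worst case.

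Several questions remain open: 1) Theorems 2 and 3 require large $L$. We have neither estimated the threshold nor optimized the constants. 2) For $K\ge3$, we have not determined the exact order when strong features are present, or when $B<2^{K-2}\log_2d$. 3) Table sizes grow exponentially with $d$, so large in-degrees shorten the words but increase the memory. The best trade-off under a total memory budget, especially for dependent features, is not settled by our results.
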